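# The gradient complexity of convex multiobjective optimization is asymptotically that of a single objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated proximal gradient methods for $m$ convex objectives evaluate $m$ gradients per iteration. Their known guarantee for reaching merit value $\varepsilon$ without worsening any objective is about $\sqrt2\,mT$ gradients, where $T=\sqrt{LR^2/\varepsilon}$. We remove the factor $\sqrt2\,m$ entirely. One oracle call returns the objective values and the gradient of one weighted sum. We give a deterministic algorithm that needs $O(T+m\log m)$ calls, and only $(1+o(1))T$ calls when $m\log m=o(T)$. We also prove that every deterministic method needs $\max\{T-O(\log T),\,m/4\}$ calls. Thus $m$ objectives have the same asymptotic complexity as one, including the leading constant, in a range of $m$ that is optimal up to a logarithm.

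## 1 Introduction

We consider the multiobjective problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F_i=f_i+g_i,\quad i=1,\dots,m,\tag{1}$$
with $m\ge2$. Each $f_i$ is convex and $L$-smooth, meaning that its gradient is $L$-Lipschitz. Each $g_i$ is closed, proper and convex. A starting point $x^0\in\operatorname{dom}F$ is given.

Descent methods for (1), such as that of Fliege and Svaiter [8], approach the weakly Pareto optimal set without sacrificing any objective. Their progress is measured by the merit function [22]
$$u_0(x):=\sup_{z}\min_i\,[F_i(x)-F_i(z)],$$
which is nonnegative and vanishes exactly at weakly Pareto optimal points. We call $x$ an *$\varepsilon$-solution* if
$$F(x)\le F(x^0)\quad\text{and}\quad u_0(x)\le\varepsilon .$$
Without the first condition it would suffice to minimize $F_1$. We assume that $\max_i[F_i-F_i(x^0)]$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$, and put $T:=\sqrt{LR^2/\varepsilon}$.

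For one objective the complexity is known exactly. FISTA [3] guarantees an $\varepsilon$-solution after about $\sqrt2\,T$ gradients. The optimized gradient method of Kim and Fessler [14] and its composite version [12] need only $(1+o(1))T$, and Drori [7] showed that this is optimal.

For several objectives, Tanabe, Fukuda and Yamashita [23] extended FISTA and obtained the same iteration bound, with a radius at least $\operatorname{dist}(x^0,\arg\min\max_i[F_i-F_i(x^0)])$. Zhang and Yang [25] asked whether one can be faster. They stated an $o(1/k^2)$ rate for the extrapolation of Attouch and Peypouquet [2]; see also [11]. Such a rate concerns one fixed problem and leaves the worst case open. Moreover, all these methods compute the whole Jacobian of $f=(f_1,\dots,f_m)$ at each iteration. So do Nesterov's minimax scheme [19, Sect. 2.3] and its extensions [17, 26].

To count gradients, we let one *oracle call* be an evaluation of
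$$(x,\lambda)\longmapsto\Big(f(x),\ \sum_i\lambda_i\nabla f_i(x)\Big),\qquad x\in\mathbb R^n,\ \lambda\in\mathbb R^m_+ .$$
This is one forward and one reverse sweep of automatic differentiation [10]. A Jacobian takes $m$ calls, so the methods above guarantee about $\sqrt2\,mT$ calls. The $g_i$ are known, and subproblems involving only known data are not charged.

Other approaches also pay for having several functions. Smoothing and mirror-prox methods [18, 20] use $O(1)$ calls per iteration but need order $1/\varepsilon$ iterations, with constants depending on the size of the gradients. For affine functions this has been improved to $\tilde O(\varepsilon^{-2/3})$ [13]. Cutting planes in the multipliers give $\tilde O(m/\sqrt\varepsilon)$ for problems with $m$ constraints [24]; see [9] for related saddle point problems. The multiobjective lower bounds in [21] are lifted from a single objective.

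Let $\mathcal N_m(\varepsilon)$ be the least number of calls with which a deterministic method finds an $\varepsilon$-solution of every problem above, in every dimension. For $\varepsilon<LR^2/8$, Theorems 2 and 3 give
$$\max\Big\{T-2-\log(T+1),\ \frac m4\Big\}\ \le\ \mathcal N_m(\varepsilon)\ \le\ T+O\big(T^{18/19}(m\log m)^{1/19}+m\log m\big).\tag{2}$$
All constants in $O(\cdot)$ are absolute, and no bound on the gradients is assumed. In particular,
$$\mathcal N_m(\varepsilon)=(1+o(1))\sqrt{LR^2/\varepsilon}\qquad\text{whenever } m\log m=o(T).$$
To our knowledge, this constant is new even for $m=2$ and an oracle that returns the whole Jacobian.

The construction uses several known ideas: contracted functions [6], occasional updates of a derivative matrix [5], a pull towards a snapshot [1], sliding [16], and damping of accelerated steps [4]. The new point is that almost all of the weight can be frozen for many iterations, during which an optimal single-objective method is run. A very small free weight, acting on an old Jacobian, keeps the objectives balanced. The number of times that this fails is bounded independently of $\varepsilon$.

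Section 2 collects elementary facts. Section 3 states the algorithm, Section 4 analyzes it, and Section 5 proves the lower bounds.

## 2 Preliminary Results

Write $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. If $f$ is convex and $L$-smooth, then [19, Theorem 2.1.5]
$$\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le D_f(x,y)\le\frac L2\|x-y\|^2.\tag{3}$$
For closed proper convex $\psi$, the map $\operatorname{prox}_\psi(x):=\arg\min_w\{\psi(w)+\frac12\|w-x\|^2\}$ is nonexpansive.

After subtracting constants we may assume that $F(x^0)=0$. Put
$$\Phi:=\max_iF_i,\qquad\Phi^*:=\Phi(x^*)=\min\Phi .$$

**Lemma 1.** *For $x\in\operatorname{dom}F$ we have $u_0(x)\le\Phi(x)-\Phi^*$.*

*Proof.* Given $z$, choose $i$ with $F_i(z)=\Phi(z)$. Then $F_i(x)-F_i(z)\le\Phi(x)-\Phi^*$. ∎

**Lemma 2.** *If $f$ is convex and $L$-smooth, then*
$$\frac1{4L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)+f(y)-2f\Big(\frac{x+y}2\Big)\le D_f(x,y).$$

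*Proof.* Let $z=(x+y)/2$. The middle term equals $D_f(x,z)+D_f(y,z)$, so (3) gives the first inequality. It also equals $D_f(x,y)-2D_f(z,y)$, which gives the second. ∎

For a point $x$ and weights $c,a>0$, define the *contraction*
$$f^{x,c,a}(w):=\frac1a\Big[(c+a)f\Big(\frac{cx+aw}{c+a}\Big)-cf(x)\Big].$$

**Lemma 3.** *Let $f$ be convex and $L$-smooth, $h=f^{x,c,a}$ and $y=(cx+aw)/(c+a)$. Then:*

(i) *$h$ is convex and $La/(c+a)$-smooth, $h\le f$, and $\nabla h(w)=\nabla f(y)$;*

(ii) *$h(w)+\langle\nabla h(w),z-w\rangle=f(y)+\langle\nabla f(y),z-y\rangle-\frac caD_f(x,y)$ for all $z$;*

(iii) *$(c+\theta a)f\big(\frac{cx+\theta aw}{c+\theta a}\big)\le cf(x)+\theta a\,h(w)$ for $0\le\theta\le1$.*

*Proof.* Part (i) follows from convexity and the chain rule. For (ii), substitute $w=y+\frac ca(y-x)$. For (iii), apply convexity to $cx+\theta aw=(1-\theta)cx+\theta(c+a)y$. ∎

**Lemma 4.** *Let $\omega(r):=e^r-1-r$. Then $\omega(r)\le r^2$ for $r\le1$. For $r\in\mathbb R$ and $0<\chi\le1/4$,*
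$$0\le\frac{\omega(2\chi r)}{2\chi}\le\omega(r)-(e^{r/2}-1)^2,\tag{4}$$
$$\omega(2\chi r)\le2\chi^2\,(3+\omega(r))\,\omega(r).\tag{5}$$

*Proof.* The first claim is standard. Since $\omega$ is convex and $\omega(0)=0$, the quotient in (4) is at most $2\omega(r/2)$, which equals the right side of (4).

For $r\ge0$, the power series gives $\omega(2\chi r)\le4\chi^2\omega(r)$. For $r<0$, combine $\omega(2\chi r)\le2\chi^2r^2$ with $|r|\le1+\omega(r)$ and $r^2\le(2+|r|)\omega(r)$. The last inequality is equivalent to $\tanh(|r|/2)\le|r|/2$. ∎

## 3 The optimized proximal gradient algorithm for multiobjective optimization

Fix an integer $B\ge8$ and a number $\gamma>0$. Set
$$\vartheta=\frac12+\frac1B,\qquad\delta=(4B)^{-4},\qquad\tau=\delta^2\gamma,\qquad K=64B^4m .$$
The symbol $\operatorname{av}_j$ denotes the average over $j=1,\dots,B$.

We first describe a single-objective routine. Its input consists of a convex $\ell$-smooth function $\varphi$, a closed proper convex function $\psi$, a step $\alpha>0$, and a state $(t,z,v)$ with $t>0$. Starting from $y^0=z^0=z$ and $v^0=v$, with $t_j=t+j\alpha$, it computes for $j=1,\dots,B$
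$$\begin{aligned}
\hat w^j&=\operatorname{prox}_{\vartheta\alpha\psi}\big(v^{j-1}-\vartheta\alpha[\nabla\varphi(y^{j-1})+\ell(z^{j-1}-y^{j-1})]\big),\\
y^j&=(t_{j-1}z^{j-1}+\alpha\hat w^j)/t_j,\\
w^j&=\operatorname{prox}_{\vartheta\alpha\psi}\big(v^{j-1}-\vartheta\alpha\nabla\varphi(y^j)\big),\\
z^j&=(t_{j-1}z^{j-1}+\alpha w^j)/t_j,\qquad v^j=v^{j-1}+(w^j-v^{j-1})/\vartheta .
\end{aligned}\tag{6}$$
This takes $B+1$ gradients of $\varphi$. The routine plays the role of the optimized methods [12, 14], and it can be resumed from any state.

The algorithm runs in *stages*. Each stage computes one Jacobian and then performs a sequence of *blocks*.

---

**Algorithm 1.**

**Initialization.** Compute
$$x^1=\arg\min_w\Big\{\max_i\big[f_i(x^0)+\langle\nabla f_i(x^0),w-x^0\rangle+g_i(w)\big]+\frac L2\|w-x^0\|^2\Big\},$$
and set $A_1=1/L$ and $v=x^1$.

**Stage $s=1,2,\dots$** Compute $M_i=\nabla f_i(x^s)$ for all $i$. Set
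$$\Delta=\min\Big\{\frac{A_s}{2B},\ B^2m\sqrt{\frac{A_s}L}\Big\},\qquad A_{s+1}=A_s+\Delta,\qquad C=A_s-B\Delta,\qquad\bar t=(B+1)\Delta,$$
$$\ell=\frac{L\bar t}{A_{s+1}},\qquad\alpha=\Big(1-\frac2B\Big)\sqrt{\frac{2A_{s+1}}L},\qquad a=B\alpha .$$
Thus $C+\bar t=A_{s+1}$. Let $H_i=f_i^{x^s,C,\bar t}$ and $\Pi(w)=(Cx^s+\bar tw)/A_{s+1}$.

Set $t=B\Delta$ and $z=x^s$, keeping the current $v$. Repeat the following block until $t=\bar t$, and then set $x^{s+1}=\Pi(z)$.

**1. Values.** Let $h_i=H_i^{z,t,a}$ and $y=\Pi\big(\frac{tz+av}{t+a}\big)$. Compute
$$W_i=CF_i(x^s)+t\,[H_i(z)+g_i(z)],\qquad\lambda_i=\frac{e^{W_i/\gamma}}{\sum_{i'}e^{W_{i'}/\gamma}},$$
$$\sigma_i=\frac{aC}{2\bar t}\Big[f_i(x^s)+f_i(y)-2f_i\Big(\frac{x^s+y}2\Big)\Big].$$

**2. Weights.** Let $I=\{i:\sigma_i\le\tau\}$ and $J=\{i\in I:\lambda_i\ge\delta/m\}$. Put $\kappa_i=\delta\lambda_i$ for $i\in J$ and $\kappa_i=\lambda_i$ otherwise. Put $\nu=\lambda-\kappa$ and $\rho=\sum_i\kappa_i$. With the notation $e_i=\nabla f_i(y)-M_i$, compute $c=\sum_{i\in I}\kappa_ie_i$.

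**3. Trial.** Let $k_i=B^2$ for $i\in I$ and $k_i=K$ otherwise. Define
$$b_i(w)=a\,[h_i(v)+\langle M_i,w-v\rangle+g_i(w)]+k_i\|w-v\|^2+\sigma_i\mathbf 1_{i\notin I},$$
$$\beta(w)=\tau\log\Big(\frac1\rho\sum_i\kappa_ie^{b_i(w)/\tau}\Big).$$
Run (6) with
$$\varphi=\sum_i\nu_iH_i,\qquad\psi(w)=\sum_i\nu_ig_i(w)+\frac\rho a\beta(w)+\langle c,w-v\rangle,$$
where $\psi=+\infty$ outside $\operatorname{dom}F$.

**4. Correction.** Put $\bar w=\operatorname{av}_jw^j$, $d^j=w^j-v$, $q=v^B-v$ and $\Lambda=\sum_j\|v^j-v^{j-1}\|$. Let
$$r_{ij}=\frac{b_i(w^j)-\beta(w^j)}\tau,\qquad\mu_{ij}=\kappa_ie^{r_{ij}},$$
$$p=ac+\operatorname{av}_j\sum_i\mu_{ij}\,(2k_id^j-ae_i).$$

**5. Update.** Compute $Q=\Lambda^2/B^2+X+S+V$, where
$$X=\operatorname{av}_j\sum_i\mu_{ij}k_i\|d^j\|^2,\qquad S=\operatorname{av}_j\sum_i\mu_{ij}\sigma_i,$$
$$V=\tau\operatorname{av}_j\Big[\sum_{i\notin J}(\sqrt{\mu_{ij}}-\sqrt{\kappa_i})^2+\frac12\sum_{i\in J}\kappa_i\,\omega(r_{ij})\Big].$$
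With $1/0=\infty$, set
$$\theta=\min\Big\{1,\ \frac{\bar t-t}a,\ \frac{\delta\tau}{KQ}\Big\},$$
and replace $(t,z,v)$ by
$$\Big(t+\theta a,\ \ \frac{tz+\theta a\bar w}{t+\theta a},\ \ v+\theta(q+p)\Big).$$

---

The individual vectors $e_i$ are never computed. A block makes three calls for values, $B+1$ calls in (6), and one call each for $c$ and $p$. Hence **a block costs $B+6$ calls**. The proximal steps involve only the $g_i$ and stored data. All $w^j$ and $z$ lie in $\operatorname{dom}F$, so $\lambda$ and $\kappa$ are positive.

The weights $\nu$ are frozen during a block, while $\kappa$ is free to move to $\mu_{\cdot j}$, which has the same total mass $\rho$. The number $\sigma_i$ measures, through function values alone, how far the stored gradient $M_i$ is out of date. Objectives outside $I$ receive a pessimistic model.

## 4 The convergence rate analysis of Algorithm 1

To each state of the algorithm we attach the auxiliary quantity
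$$\mathscr E:=\gamma\log\sum_ie^{W_i/\gamma}-(C+t)\Phi^*+\frac12\|v-x^*\|^2 .$$
We will show that every block decreases $\mathscr E$ by at least $\theta Q/2$. The optimality condition for $w^j$ in (6) gives $\eta^j\in\partial\psi(w^j)$ with
$$v^j-v^{j-1}=-\alpha\,(\nabla\varphi(y^j)+\eta^j).$$

**Lemma 5.** *If $\vartheta\ell\alpha^2\le t$, then for every $x$ the routine (6) satisfies*
$$(t+a)\varphi\Big(\frac{tz+a\bar w}{t+a}\Big)-t\varphi(z)\le a\varphi(x)+a\operatorname{av}_j\langle\eta^j,x-w^j\rangle+\langle q,x-v\rangle-\frac{\|q\|^2}2-\frac{\Lambda^2}{B^2}.$$
*Moreover, $\|q\|\le\Lambda$ and $\|d^j\|\le\Lambda$.*

*Proof.* Let $l_j$ be the linearization of $\varphi$ at $y^j$, and let $U_j=l_j+\frac\ell2\|\cdot-y^j\|^2$. Then $l_j\le\varphi\le U_{j-1}$. Put $G=\nabla U_{j-1}(z^{j-1})-\nabla\varphi(y^j)$. The quadratic $U_{j-1}-l_j$ is nonnegative, has Hessian $\ell\,\mathrm{Id}$, and has gradient $G$ at $z^{j-1}$. Therefore
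$$U_{j-1}(z^{j-1})-l_j(z^{j-1})\ge\frac{\|G\|^2}{2\ell}.$$
Nonexpansiveness gives $\|w^j-\hat w^j\|\le\vartheta\alpha\|G\|$, and hence
$$\frac{\ell t_j}2\|z^j-y^j\|^2\le\frac{\ell\vartheta^2\alpha^4}{2t_j}\|G\|^2\le\frac{t_{j-1}}{2\ell}\|G\|^2 .$$
Since $t_jl_j(z^j)=t_{j-1}l_j(z^{j-1})+\alpha l_j(w^j)$, it follows that
$$\begin{aligned}
t_jU_j(z^j)-t_{j-1}U_{j-1}(z^{j-1})&\le\alpha l_j(w^j)\\
&\le\alpha\varphi(x)+\alpha\langle\eta^j,x-w^j\rangle+\langle v^j-v^{j-1},x-w^j\rangle .
\end{aligned}$$
Because $w^j=v^{j-1}+\vartheta(v^j-v^{j-1})$, the last inner product equals
$$\tfrac12\|v^{j-1}-x\|^2-\tfrac12\|v^j-x\|^2-\tfrac1B\|v^j-v^{j-1}\|^2 .$$
Sum over $j$. The first claim follows from $U_0(z^0)=\varphi(z)$, $U_B\ge\varphi$, $z^B=(tz+a\bar w)/(t+a)$ and $\sum_j\|v^j-v^{j-1}\|^2\ge\Lambda^2/B$. The norm bounds hold because every $w^j$ lies on the polygonal path $v^0,\dots,v^B$, which has length $\Lambda$. ∎

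The next lemma shows that an error in $M_i$ is always accompanied by slack in the convexity inequality for $f_i$.

**Lemma 6.** *In every block, $\nabla h_i(v)=\nabla f_i(y)$, and:*

(i) $a\,[h_i(v)+\langle\nabla f_i(y),x^*-v\rangle+g_i(x^*)]\le a\Phi^*-2\sigma_i$;

(ii) $a^2\|e_i\|^2\le K\sigma_i$;

(iii) *$\vartheta\ell\alpha^2\le t$, and $0\le aD_{h_i}(w,v)\le B^2\|w-v\|^2$ for all $w$.*

*Proof.* Apply Lemma 3 first to $h_i$ and then to $H_i$. This gives the gradient identity, and bounds the left side of (i) by $aF_i(x^*)-(aC/\bar t)D_{f_i}(x^s,y)$. Lemma 2 now gives (i).

Lemma 2 also gives $a^2\|e_i\|^2\le8La(\bar t/C)\sigma_i$. Here $a\le2B\sqrt{A_s/L}$, $\bar t\le2B^3m\sqrt{A_s/L}$ and $C\ge A_s/2$. This proves (ii).

Finally,
$$\vartheta\ell\alpha^2=\Big(1+\frac2B\Big)\Big(1+\frac1B\Big)\Big(1-\frac2B\Big)^2B\Delta\le B\Delta\le t .$$
So $ah_i$ has smoothness constant $\ell a^2/(t+a)\le B^2/\vartheta\le2B^2$, and (3) gives (iii). ∎

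**Lemma 7.** *Every block decreases $\mathscr E$ by at least $\theta Q/2$.*

*Proof.* We repeatedly use $\theta\le1$, $\theta Q\le\delta\tau/K$ and $\Lambda^2\le B^2Q$. Put $\bar d=\bar w-v$ and
$$Y_i=a\,h_i(\bar w)+a\operatorname{av}_jg_i(w^j),\qquad Z=\sum_i\nu_iY_i+\rho\operatorname{av}_j\beta(w^j)+a\langle c,\bar d\rangle .$$
By Lemma 3(iii) and the convexity of $g_i$, the block increases $W_i$ by at most $\theta Y_i$. The new value $\mathscr E^+$ therefore satisfies
$$\mathscr E^+-\mathscr E\le\gamma\log\sum_i\lambda_ie^{\theta Y_i/\gamma}-\theta a\Phi^*-\theta\langle q+p,x^*-v\rangle+\frac{\theta^2}2\|q+p\|^2.\tag{7}$$

*Step 1: a bound for $Z$.* Apply the subgradient inequality for $\eta^j$ on the segment from $w^j$ to $x^*$. Bound each $g_i$ by its chord, and differentiate at $w^j$. This gives
$$\begin{aligned}
a\langle\eta^j,x^*-w^j\rangle\le{}&a\sum_i(\nu_i+\mu_{ij})\,[g_i(x^*)-g_i(w^j)]\\
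&+\Big\langle ac+\sum_i\mu_{ij}(aM_i+2k_id^j),\ x^*-w^j\Big\rangle .
\end{aligned}$$
The vectors $\mu_{\cdot j}$ and $\kappa$ both have mass $\rho$, so the relative entropy $\sum_i\mu_{ij}r_{ij}$ is nonnegative. Thus $\rho\beta(w^j)\le\sum_i\mu_{ij}b_i(w^j)$. Substituting the definition of $b_i$ and $M_i=\nabla f_i(y)-e_i$, and using Lemma 6(i), we obtain
$$a\operatorname{av}_j\big[\psi(w^j)+\langle\eta^j,x^*-w^j\rangle\big]\le a\sum_i\nu_ig_i(x^*)+\rho a\Phi^*-S-X+\langle p,x^*-v\rangle .$$
The function $\varphi$ is $\ell$-smooth, since $\sum_i\nu_i=1-\rho\le1$. Add the inequality of Lemma 5 at $x=x^*$, whose left side is $a\sum_i\nu_ih_i(\bar w)$. Since $H_i\le f_i$, the result is
$$Z\le a\Phi^*-(Q-V)+\langle q+p,x^*-v\rangle-\tfrac12\|q\|^2.\tag{8}$$

*Step 2: the correction is small.* Let $\zeta_{ij}=|\sqrt{\mu_{ij}}-\sqrt{\kappa_i}|$. By (4), $\tau\operatorname{av}_j\sum_i\zeta_{ij}^2\le2V$. Since $\kappa_i\le2\mu_{ij}+2\zeta_{ij}^2$, we get
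$$\sum_i\kappa_i\min\{\sigma_i,\tau\}\le2S+4V\le4Q.\tag{9}$$
The sets $J$ and $I\setminus J$ each have $\kappa$-mass at most $\delta$. Hence (9) gives $\rho\le2\delta+4Q/\tau$.

Write $p=p'+p''$ with $p''=2\operatorname{av}_j\sum_i\mu_{ij}k_id^j$. For $i\in I$,
$$\sqrt{\tau\sigma_i}\,|\mu_{ij}-\kappa_i|\le\sqrt{\tau\sigma_i}\,\zeta_{ij}(2\sqrt{\mu_{ij}}+\zeta_{ij})\le\mu_{ij}\sigma_i+2\tau\zeta_{ij}^2 .$$
For $i\notin I$ we have $\sqrt{\tau\sigma_i}\,\mu_{ij}\le\mu_{ij}\sigma_i$. Lemma 6(ii) now yields
$$\|p'\|\le\sqrt{K/\tau}\,(S+4V)\le4Q\sqrt{K/\tau},\qquad\text{so}\qquad\theta\|p'\|^2\le16\delta Q .$$
Next,
$$\bar k:=\operatorname{av}_j\sum_i\mu_{ij}k_i\le B^2\rho+KS/\tau\le2\delta B^2+2KQ/\tau ,$$
so $\theta\bar k\le3\delta B^2$. By Cauchy–Schwarz, $\theta\|p''\|^2\le4\theta\bar kX\le12\delta B^2Q$. As $B\ge8$,
$$\sqrt\theta\,\|p\|\le(4+2\sqrt3B)\sqrt{\delta Q}\le4B\sqrt{\delta Q}=\frac{\sqrt Q}{4B}.$$
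Together with $\|q\|\le B\sqrt Q$, this gives
$$\frac\theta2\|q+p\|^2\le\frac12\|q\|^2+\frac Q4+\frac Q{32B^2}.\tag{10}$$

*Step 3: the change of the weights.* Let $\bar b_i=\operatorname{av}_jb_i(w^j)$. For $i\notin I$, Lemma 6(ii) and (iii) give
$$a\langle e_i,\bar d\rangle+aD_{h_i}(\bar w,v)\le\sigma_i+(K/4+B^2)\|\bar d\|^2\le\sigma_i+K\operatorname{av}_j\|d^j\|^2 .$$
Thus $Y_i\le\bar b_i$, and we put $\xi_i=0$. For $i\in I$ put $\xi_i=Y_i-\bar b_i$. Then
$$a\langle e_i,\bar d\rangle-B^2\Lambda^2\le\xi_i\le a\langle e_i,\bar d\rangle\qquad(i\in I).\tag{11}$$
Set $\chi=\theta\tau/\gamma=\theta\delta^2$. For every $i$,
$$\frac{\theta Y_i}\gamma\le\frac\theta\gamma\operatorname{av}_j\beta(w^j)+\operatorname{av}_j\Big(\chi r_{ij}+\frac{\theta\xi_i}\gamma\Big).$$
Factor out the first term, and use $\log x\le x-1$ and the convexity of $\omega$. This gives
$$\begin{aligned}
\gamma\log\sum_i\lambda_ie^{\theta Y_i/\gamma}\le{}&\theta\sum_i\lambda_i(\bar b_i+\xi_i)+\frac\gamma2\operatorname{av}_j\sum_i\lambda_i\,\omega(2\chi r_{ij})\\
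&+\frac\gamma2\sum_i\lambda_i\,\omega\Big(\frac{2\theta\xi_i}\gamma\Big).
\end{aligned}\tag{12}$$
We bound the three terms in turn.

The vector $\nu$ is supported in $I$, and $\sum_i\kappa_ir_{ij}=-\sum_i\kappa_i\omega(r_{ij})$. By (11), the first term is at most
$$\theta Z-\theta\tau\operatorname{av}_j\sum_i\kappa_i\,\omega(r_{ij}).$$

For the second term, let first $i\notin J$. Then $\lambda_i=\kappa_i$, and (4) gives
$$\tfrac\gamma2\lambda_i\,\omega(2\chi r_{ij})\le\theta\tau\,[\kappa_i\omega(r_{ij})-\zeta_{ij}^2].$$
Now let $i\in J$. Then $\kappa_i\ge\delta^2/m$ and $\tau\kappa_i\omega(r_{ij})\le2BQ$. Therefore
$$\chi\,\omega(r_{ij})\le\frac{2Bm\,\theta Q}\tau\le\frac\delta{32B^3},$$
and so $2\chi(3+\omega(r_{ij}))\le\delta$. By (5) and $\lambda_i=\kappa_i/\delta$,
$$\tfrac\gamma2\lambda_i\,\omega(2\chi r_{ij})\le\tfrac12\theta\tau\kappa_i\,\omega(r_{ij}).$$
Hence the first two terms of (12) sum to at most $\theta(Z-V)$.

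For the third term, note that $\theta\Lambda^2\le B^2\delta\tau/K$. For $i\in I$, (11) and Lemma 6(ii) give
$$2\theta\xi_i/\gamma\le2B\delta^{5/2}\le1,\qquad\xi_i^2\le2\Lambda^2(K\sigma_i+B^4\Lambda^2).$$
Also $\sum_{i\in I}\lambda_i\sigma_i\le4Q/\delta$ by (9). By Lemma 4, the third term is at most
$$\frac{2\theta^2}\gamma\sum_{i\in I}\lambda_i\xi_i^2\le\frac{4\theta B^2\delta^3}K\Big(\frac{4KQ}\delta+B^6Q\Big)\le\frac{\theta Q}8 .$$
The left side of (12) is thus at most $\theta(Z-V+Q/8)$. Inserting this, (8) and (10) into (7) gives
$$\mathscr E^+-\mathscr E\le\theta Q\Big(-1+\frac18+\frac14+\frac1{32B^2}\Big)\le-\frac{\theta Q}2 .\qquad∎$$

Call a block *damped* if $\theta Q=\delta\tau/K$. Let $N_s$ be the number of calls made until $x^s$ is available.

**Theorem 1.** *For every integer $B\ge8$ and every $\gamma>0$, Algorithm 1 has the following properties.*

(i) *Every stage is finite. The entire run contains $O\big(B^{16}m(\log m+R^2/\gamma)\big)$ damped blocks.*

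(ii) $u_0(x^s)\le\Phi(x^s)-\Phi^*\le(R^2+2\gamma\log m)/(2A_s)$.

(iii) $N_s\le(1+14/B)\sqrt{2LA_s}+O\big(B^{17}m(\log m+R^2/\gamma)\big)$.

(iv) $\limsup_{s\to\infty}N_s^2\,u_0(x^s)\le(1+14/B)^2L\,(R^2+2\gamma\log m)$.

*Proof.* (i) Lemma 3(iii) and the convexity of $g_i$ give
$$W_i\ge(C+t)\,F_i\Big(\frac{Cx^s+tz}{C+t}\Big),$$
so $\mathscr E\ge0$. At the start of stage $s$ we have $W=A_sF(x^s)$ and $C+t=A_s$. At its end, $W\ge A_{s+1}F(x^{s+1})$ and $C+t=A_{s+1}$. Passing to the next stage therefore does not increase $\mathscr E$.

The function minimized in the initialization is $L$-strongly convex and lies between $\Phi$ and $\Phi+\frac L2\|\cdot-x^0\|^2$. Hence
$$\Phi(x^1)+\tfrac L2\|x^1-x^*\|^2\le\Phi^*+\tfrac L2R^2 ,$$
and initially $\mathscr E\le R^2/2+\gamma\log m$.

By Lemma 7, each damped block decreases $\mathscr E$ by at least $\delta^3\gamma/(2K)$. This bounds the number of damped blocks. Every other block has $\theta=1$ or ends its stage, so a stage contains at most $\Delta/a+1$ of them.

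(ii) At the start of stage $s$ we have $\mathscr E\ge A_s(\Phi(x^s)-\Phi^*)$. Use the monotonicity of $\mathscr E$ and Lemma 1.

(iii) Apart from its damped blocks, a stage costs at most
$$m+(B+6)(\Delta/a+1)\le(B+6)\Delta/a+Bm$$
calls. In stage $k$ we have $\Delta/\sqrt{A_{k+1}}\le2(\sqrt{A_{k+1}}-\sqrt{A_k})$. So the terms $(B+6)\Delta/a$ of the stages before $s$ sum to at most
$$\frac{B+6}{B-2}\sqrt{2LA_s}\le\Big(1+\frac{11}B\Big)\sqrt{2LA_s}.$$
It remains to count the stages. A stage with $\Delta=A_k/(2B)$ has $1\le LA_k\le4B^6m^2$ and multiplies $A_k$ by $1+1/(2B)$. There are $O(B\log(Bm))$ such stages. Every other stage increases $\sqrt{LA_k}$ by at least $B^2m/3$. The terms $Bm$ therefore sum to at most
$$3\sqrt{LA_s}/B+O(B^2m\log(Bm)).$$
Adding the $m$ initial calls and $B+6$ calls per damped block proves (iii).

(iv) This follows from (ii) and (iii), since $A_s\to\infty$. ∎

**Theorem 2.** *For $\varepsilon<LR^2/8$,*
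$$\mathcal N_m(\varepsilon)\le T+O\big(T^{18/19}(m\log m)^{1/19}+m\log m\big).$$
*In particular, $\mathcal N_m(\varepsilon)=O(T+m\log m)$.*

*Proof.* Take $\gamma=R^2/(B\log m)$. Stop at the first $s$ with $A_s\ge(1+2/B)R^2/(2\varepsilon)$. By Theorem 1(ii), $\Phi(x^s)-\Phi^*\le\varepsilon$. With one more call, return whichever of $x^s$ and $x^0$ has the smaller value of $\Phi$. This point has $\Phi\le0$ and $\Phi-\Phi^*\le\varepsilon$, so it is an $\varepsilon$-solution.

Here $s>1$ and $A_s\le(1+1/(2B))A_{s-1}$. By Theorem 1(iii), the number of calls is at most
$$T+O\big(T/B+B^{18}m\log m\big).$$
Choose $B=\max\{8,\lceil(T/(m\log m))^{1/19}\rceil\}$. ∎

**Remark 1.** Theorem 1 does not use the normalization $F(x^0)=0$, so it applies to any finite maximum of composite convex functions.

For example, consider minimizing $f_0+g$ subject to $f_i\le0$ for $i=1,\dots,m$, where $f_0,\dots,f_m$ are convex and $L$-smooth and $g$ is closed, proper and convex. Let $(x^*,\lambda^*)$ be a saddle point, and let $\Gamma\ge1+\sum_i\lambda_i^*$. Then
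$$\Phi=f_0+g+\Gamma\max\{0,f_1,\dots,f_m\}$$
is minimized at $x^*$. By the saddle point inequality, $\Phi-\Phi^*$ bounds both the objective gap and every constraint violation. Hence accuracy $\varepsilon$ takes $O(m\log m+\sqrt{\Gamma LR^2/\varepsilon})$ calls. The corresponding bounds from [24, 26] contain the product $m/\sqrt\varepsilon$.

**Remark 2.** No result of [25] is used here. The argument there relies on $\min_i[F_i(x^k)-F_i(x^*)]\ge0$, which weak Pareto optimality of $x^*$ does not imply. The quantity $\mathscr E$ is built on the maximum instead and is always nonnegative.

## 5 Optimality

The first bound below is an asymptotic form of Drori's theorem [7], for which we include a short proof. The second uses a chain of the type found in the lower bounds of Kornowski and Shamir [15] for matrix games.

**Theorem 3.** *Let $\varepsilon<LR^2/8$. Even when all $g_i$ vanish:*

(i) $\mathcal N_m(\varepsilon)\ge T-2-\log(T+1)$;

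(ii) $\mathcal N_m(\varepsilon)\ge m/4$.

*Both bounds persist if $F(x)\le F(x^0)$ is relaxed to $F_i(x)\le F_i(x^0)+\varepsilon$ for all $i$.*

*Proof.* Let $x^0=0$. Consider a deterministic method with query points $z^1,\dots,z^N$ and output $z^{N+1}$, in dimension $n\ge2N+2$. When $z^j$ is announced, choose a unit vector $p_j$ orthogonal to $p_1,\dots,p_{j-1}$ and to $z^1,\dots,z^j$. Then $\langle p_k,z^j\rangle=0$ for $k\ge j$. In each construction we check that the $j$-th answer depends only on vectors already chosen. This makes all answers consistent with a single problem.

(i) Let $c_j=(j(j+1))^{-1/2}$, and let every objective equal
$$\phi(x)=\max\Big\{\sum_{j=1}^{N+1}\Big[\pi_j\Big(c_j\langle p_j,x\rangle+\frac1j\Big)-\frac{c_j^2\pi_j^2}2\Big]:\ \pi\ge0,\ \sum_j\pi_j\le1\Big\}.$$
This is the conjugate of a $1$-strongly convex function of $\sum_j\pi_jc_jp_j$. It is therefore convex and $1$-smooth, and its gradient is $\sum_j\pi_jc_jp_j$ for the maximizing $\pi$.

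At $z^j$ the maximizer has $\pi_k=0$ for $k>j$. Otherwise $\pi_j<1$, and the partial derivatives in $\pi_j$ and $\pi_k$ satisfy
$$\frac1j-c_j^2\pi_j>\frac1{j+1}>\frac1k-c_k^2\pi_k .$$
Moving mass from $k$ to $j$ would then increase the value. Thus the $j$-th answer involves only $p_1,\dots,p_j$.

The minimum value $0$ is attained at $-\sum_jp_j/(jc_j)$, whose squared norm is
$$R_N^2=\sum_{j=1}^{N+1}\Big(1+\frac1j\Big)\le N+2+\log(N+1).$$
Taking $\pi_{N+1}=1$ shows that $\phi(z^{N+1})>1/(N+2)$. Now replace $\phi(x)$ by $(LR^2/R_N^2)\,\phi(R_Nx/R)$. For identical objectives $u_0$ is the optimality gap, so
$$u_0(z^{N+1})>\frac{LR^2}{(N+2+\log(N+1))^2}.$$
Success therefore requires $N+2+\log(N+1)>T$, which implies (i).

(ii) Let $N=\lfloor m/4\rfloor$ and $b=LR\sqrt{N+1}$. For orthonormal $q_1,\dots,q_N\in\mathbb R^{2N}$, to be chosen below, put
$$P=\sum_{j=1}^Nq_j(p_j-p_{j+1})^{\mathsf T},\qquad\phi(x)=\frac L2\|x\|^2-b\langle p_1,x\rangle .$$
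Take the $4N$ objectives $\phi(x)\pm bm\,(Px)_k$, and let the remaining objectives equal $\phi$. Then $\Phi=\phi+bm\|Px\|_\infty$, where the last term is zero if $N=0$.

The weighted gradient at the $j$-th call is a known multiple of $\nabla\phi(z^j)$ plus $P^{\mathsf T}\pi^j$, where $\pi^j\in\mathbb R^{2N}$ is determined by the weights. Choose $q_j$ orthogonal to $q_1,\dots,q_{j-1}$ and $\pi^1,\dots,\pi^j$. Then $Pz^j$ and $P^{\mathsf T}\pi^j$ involve only vectors already chosen.

For every $x$ and $j$,
$$|\langle p_1-p_j,x\rangle|\le\sum_k|\langle q_k,Px\rangle|\le\sqrt2N\|Px\|_\infty\le\frac m2\|Px\|_\infty.\tag{13}$$
Let $\bar p$ be the mean of $p_1,\dots,p_{N+1}$. By (13),
$$\Phi(x)\ge\frac L2\|x\|^2-b\langle\bar p,x\rangle\ge-\frac{LR^2}2 .$$
The point $x^*=b\bar p/L$ has norm $R$ and satisfies $Px^*=0$. Every objective equals $-LR^2/2$ there, so $x^*$ minimizes $\Phi$.

The output $z=z^{N+1}$ is orthogonal to $p_{N+1}$, so (13) gives $\phi(z)\ge-\frac12bm\|Pz\|_\infty$. Therefore
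$$\min_iF_i(z)\ge-\tfrac32bm\|Pz\|_\infty\ge-3\Phi(z).$$
If $\Phi(z)\le\varepsilon$, then $u_0(z)\ge LR^2/2-3\varepsilon>\varepsilon$. Thus $\lfloor m/4\rfloor$ calls do not suffice. ∎

## 6 Conclusions

Theorems 2 and 3 prove (2). When $m\log m=o(N)$, the best merit value that can be guaranteed after $N$ calls, without worsening any objective, is $(1+o(1))LR^2/N^2$. This is asymptotically $2m^2$ times smaller than the known bound for multiobjective FISTA with the same number of calls. No $o(1/N^2)$ rate can hold uniformly over the problem class.

The results concern oracle calls. The algorithm stores one Jacobian and solves two convex subproblems per inner step. The saving of the factor $m$ matters when the objectives share most of their computation. When a weighted gradient costs as much as a Jacobian, the remaining saving is the factor $\sqrt2$. The lower-order constants are very large, and we make no claim about numerical performance. Whether the factor $\log m$ is necessary, and the true size of the second-order term in (2), remain open.
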